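# A short convergence proof for the new modulus-based matrix splitting methods with $H$-splittings of $H_+$-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we give a short proof of the main convergence theorem of Wu and Li for the linear complementarity problem. It states that their new modulus-based matrix splitting method converges for every $H$-splitting of an $H_+$-matrix $A$ and every diagonal parameter matrix $\Omega\ge\mathrm{diag}(A)$. By inspecting one row of the iteration equation, we show that the iteration is a contraction. The only result quoted is Banach's fixed-point theorem. No estimate of an inverse matrix, spectral radius or solvability theorem is needed. The proof also yields the existence and uniqueness of the solution and an explicit convergence rate from every real initial vector.

**Keywords:** Linear complementarity problem; matrix splitting; $H_+$-matrix; contraction; convergence

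**AMS classification:** 90C33, 65F10

## 1 Introduction

For $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $z\in\mathbb R^n$ with

$$z\ge0,\qquad Az+q\ge0,\qquad z^T(Az+q)=0. \tag{1.1}$$

It models contact, free boundary and equilibrium problems, see [1]. Large sparse instances are usually rewritten as fixed-point equations and solved by iteration. Examples are the projected methods [1, 2] and the modulus-based matrix splitting methods of Bai [3].

Wu and Li [4] proposed a modulus-based method that needs no change of variable. Their main result [4, Theorem 4.2] is that it converges from every nonnegative initial vector if $A=M-N$ is an $H$-splitting of an $H_+$-matrix and the diagonal parameter matrix satisfies $\Omega\ge\mathrm{diag}(A)$. Their proof rests on four external results:

1. An $H_+$-matrix is a $P$-matrix, and the LCP with a $P$-matrix has exactly one solution.
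2. A matrix with nonpositive off-diagonal entries that dominates an $M$-matrix is an $M$-matrix.
3. Every $H$-matrix $X$ satisfies Ostrowski's inequality $|X^{-1}|\le\langle X\rangle^{-1}$.
4. If $T\ge0$ and $Tu<u$ for some $u>0$, then $\rho(T)<1$, and hence $T^k\to0$.

The closest related proofs known to us follow the same plan. Kumar, Deepmala and Das [5] use it for an accelerated method. Li, Wang and Liu [6], for a two-sweep method, use results 1–3 and then bound a spectral radius by a maximum-norm estimate due to Hu [7]. Recently, Sengar, Kumar and Deepmala [8, Theorem 4.4] stated a condition of the form (4.1) below for a shifted version of Bai's method. They deduce convergence from results 1 and 3, the regular splitting theorem and the monotonicity of the spectral radius.

In this paper, we prove the theorem of Wu and Li without any of results 1–4. The proofs above invert the matrix on the left of the iteration and compare the iterates with a solution already known to exist. We leave that matrix on the left, compare two arbitrary steps, and use the row in which their weighted difference is largest. This gives the nonsingularity of the matrix, the unique solvability of (1.1) and the convergence together. The complete proof consists of formulas (3.2) and (3.3), Lemma 4.1 and the proof of Theorem 4.2.

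The ingredients are classical, and our contribution is the shorter route. The choice of an extremal row is the standard argument for diagonal dominance, as in Varah [9], and for linear maps the estimate in Lemma 4.1 is a scaled form of Hu's bound [7]. Contraction arguments appear for projected methods in [2] and [1, Section 5.3], and for maps with a matrix Lipschitz bound in [10, Section 13.1]. The weight vector, the identity (4.4) and the inequality $\langle A\rangle\ge\langle M\rangle-|N|$ already occur in the calculations of [4]; for the last, see also [11]. We prove each of these facts where it is used.

The paper is arranged as follows. Section 2 fixes the notation, and Section 3 recalls the method. Section 4 proves the main theorem, together with the other two convergence theorems of [4], one of which needs a correction for negative parameters. Section 5 gives three examples, and Section 6 concludes.

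## 2 Preliminaries

Absolute values, minima and inequalities of vectors and matrices are taken entrywise. We write $e=(1,\dots,1)^T$ and $D=\mathrm{diag}(A)$, and $\rho(\cdot)$ denotes the spectral radius.

The comparison matrix $\langle X\rangle$ of $X=(x_{ij})$ has diagonal entries $|x_{ii}|$ and off-diagonal entries $-|x_{ij}|$. As in [4], an *$M$-matrix* is a nonsingular matrix with positive diagonal entries, nonpositive off-diagonal entries and a nonnegative inverse. We call $A$ an *$H$-matrix* if $\langle A\rangle$ is an $M$-matrix, and an *$H_+$-matrix* if its diagonal is also positive. A splitting $A=M-N$ is an *$H$-splitting* if $\langle M\rangle-|N|$ is an $M$-matrix.

For a vector $u>0$, the weighted maximum norm is

$$\|x\|_u=\max_i\frac{|x_i|}{u_i},\qquad\text{so that}\qquad |x|\le\|x\|_u\,u.$$

**Lemma 2.1** (Banach; see [10]) *Let $F:\mathbb R^n\to\mathbb R^n$ satisfy $\|F(x)-F(y)\|\le\theta\|x-y\|$ for all $x,y$, for some norm and some $\theta\in[0,1)$. Then $F$ has exactly one fixed point $z^*$, and every sequence $z^{(k+1)}=F(z^{(k)})$ satisfies $\|z^{(k)}-z^*\|\le\theta^k\|z^{(0)}-z^*\|$.*

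Theorems 4.1 and 4.3, whose hypotheses involve a spectral radius, also use the Neumann series. If $J\ge0$ and $\rho(J)<1$, then

$$u=\sum_{k\ge0}J^ke\quad\text{converges},\qquad u\ge e,\qquad (I-J)u=e. \tag{2.1}$$

The main theorem does not use (2.1).

## 3 The new modulus-based matrix splitting method

Let $A=M-N$, let $\Omega$ be a positive diagonal matrix, and put

$$G(z)=Nz+|(A-\Omega)z+q|-q.$$

**Method 3.1** [4] *Choose $z^{(0)}\in\mathbb R^n$. For $k=0,1,2,\dots$, obtain $z^{(k+1)}$ from*

$$(\Omega+M)z^{(k+1)}=G(z^{(k)}). \tag{3.1}$$

We need two properties of $G$. First, $a+b-|a-b|=2\min\{a,b\}$ gives

$$(\Omega+M)z-G(z)=2\min\{Az+q,\ \Omega z\}. \tag{3.2}$$

The minimum of two numbers is zero exactly when both are nonnegative and one of them is zero. Hence $(\Omega+M)z=G(z)$ if and only if $z$ solves (1.1), which recovers [4, Theorem 3.1].

Second, the triangle inequality gives

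$$|G(x)-G(y)|\le(|N|+|A-\Omega|)\,|x-y|. \tag{3.3}$$

For the relaxed versions, write $A=D-L-U=D-B$, with $L$ strictly lower and $U$ strictly upper triangular. The *NMAOR method* of [4] is Method 3.1 with

$$M=\frac1\alpha(D-\beta L),\qquad N=\frac1\alpha\big((1-\alpha)D+(\alpha-\beta)L+\alpha U\big). \tag{3.4}$$

## 4 Convergence analysis

All three convergence theorems follow from one lemma. They carry the same numbers as their counterparts in [4].

**Lemma 4.1** *Let $P,Q\in\mathbb R^{n\times n}$ with $Q\ge0$, and let $g:\mathbb R^n\to\mathbb R^n$ satisfy $|g(x)-g(y)|\le Q|x-y|$ for all $x,y$. Suppose that*

$$Qu<\langle P\rangle u\quad\text{for some }u>0, \tag{4.1}$$

*and put $\theta=\max_i (Qu)_i/(\langle P\rangle u)_i<1$. Then $P$ is nonsingular, the equation $Pz=g(z)$ has exactly one solution $z^*$, and every sequence with $Pz^{(k+1)}=g(z^{(k)})$ satisfies*

$$\|z^{(k)}-z^*\|_u\le\theta^k\|z^{(0)}-z^*\|_u .$$

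**Proof.** Given $d\in\mathbb R^n$, choose $i$ with $|d_i|=u_i\|d\|_u$. Then

$$|(Pd)_i|\ \ge\ |p_{ii}||d_i|-\sum_{j\ne i}|p_{ij}||d_j|\ \ge\ (\langle P\rangle u)_i\,\|d\|_u. \tag{4.2}$$

Since $\langle P\rangle u>0$, the equation $Pd=0$ forces $d=0$. So $P$ is nonsingular.

Now let $F=P^{-1}g$ and take $d=F(x)-F(y)$. Then $Pd=g(x)-g(y)$, so the left side of (4.2) is at most $(Qu)_i\|x-y\|_u$. Hence $\|F(x)-F(y)\|_u\le\theta\|x-y\|_u$, and Lemma 2.1 applies. □

We first record the general convergence condition. Its hypothesis in [4] that $A$ be a $P$-matrix can be omitted.

**Theorem 4.1** *Let $A=M-N$, and let $\Omega$ be a positive diagonal matrix with $\Omega+M$ nonsingular. Suppose that $T=|(\Omega+M)^{-1}|(|N|+|A-\Omega|)$ has $\rho(T)<1$. Then (1.1) has exactly one solution, and Method 3.1 converges to it from every $z^{(0)}\in\mathbb R^n$.*

**Proof.** By (2.1), $Tu<u$ for some $u>0$. By (3.3), Lemma 4.1 applies with $P=I$, $Q=T$ and $g=(\Omega+M)^{-1}G$. By (3.2), the fixed points of $g$ are the solutions of (1.1). □

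Next comes the main theorem. Its proof is independent of Theorem 4.1.

**Theorem 4.2** *Let $A=M-N$ be an $H$-splitting of an $H_+$-matrix, and let $\Omega\ge D$ be diagonal. Then $\Omega+M$ is nonsingular, (1.1) has exactly one solution $z^*$, and Method 3.1 converges to $z^*$ from every $z^{(0)}\in\mathbb R^n$. More precisely, with $u=(\langle M\rangle-|N|)^{-1}e$,*

$$\|z^{(k)}-z^*\|_u\le\left(1-\frac{2}{\|(\Omega+\langle M\rangle)u\|_\infty}\right)^{k}\|z^{(0)}-z^*\|_u. \tag{4.3}$$

**Proof.** Put $C=\langle M\rangle-|N|$, $P=\Omega+M$ and $Q=|N|+|A-\Omega|$. The matrix $C^{-1}$ is nonnegative and has no zero row, so $u=C^{-1}e>0$.

Since $|m_{ii}|>|n_{ii}|$, the entry $m_{ii}$ has the sign of $m_{ii}-n_{ii}=a_{ii}>0$. Thus $\langle P\rangle=\Omega+\langle M\rangle$. Since $\Omega\ge D$ and $a_{ii}>0$, we also have $|A-\Omega|=\Omega-\langle A\rangle$. Therefore

$$\langle P\rangle-Q=\langle M\rangle-|N|+\langle A\rangle. \tag{4.4}$$

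The inequalities $|a_{ii}|\ge|m_{ii}|-|n_{ii}|$ and $|a_{ij}|\le|m_{ij}|+|n_{ij}|$ say that $\langle A\rangle\ge C$. Hence

$$\langle P\rangle u-Qu\ge2Cu=2e.$$

By (3.3), Lemma 4.1 applies to $g=G$, with $\theta\le1-2/\|\langle P\rangle u\|_\infty$. By (3.2), the solutions of $Pz=G(z)$ are those of (1.1). □

Finally, we treat the NMAOR method.

**Theorem 4.3** *Let $A$ have positive diagonal, let $\Omega\ge D$ be diagonal, and put $\rho=\rho(D^{-1}|B|)$. Suppose that $\alpha>0$ and $\beta\in\mathbb R$ satisfy*

$$\max\{\alpha,\ \beta,\ \alpha-\beta\}\,\rho<\min\{1,\alpha\}. \tag{4.5}$$

*Then (1.1) has exactly one solution, and the NMAOR method converges to it from every $z^{(0)}\in\mathbb R^n$.*

**Proof.** Put $\kappa=\max\{\alpha,\beta,\alpha-\beta\}$, $\mu=\min\{1,\alpha\}$ and $J=(\kappa/\mu)D^{-1}|B|$, so that $\rho(J)<1$. Define $P$ and $Q$ as in the previous proof. The matrix $M$ in (3.4) has positive diagonal, so (4.4) still holds. It gives

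$$\begin{aligned}
\alpha(\langle P\rangle-Q)&=(1+\alpha-|1-\alpha|)D-(\alpha+|\beta|+|\alpha-\beta|)|L|-2\alpha|U|\\
&=2\mu D-2\kappa|L|-2\alpha|U|\\
&\ge2\mu D(I-J).
\end{aligned}$$

For $u$ as in (2.1), we obtain $\alpha(\langle P\rangle-Q)u\ge2\mu De>0$. The result follows from Lemma 4.1, (3.2) and (3.3). □

**Remark 4.1** The condition stated in [4, Theorem 4.3] is $0\le\max\{\alpha,\beta\}\rho<\min\{1,\alpha\}$. For $\beta\ge0$, which the calculation there tacitly assumes, it coincides with the parameter condition above. For $\beta<0$ it is not sufficient, as Example 5.3 shows.

## 5 Numerical examples

The following examples illustrate the contraction factor and the role of the hypotheses. All calculations are exact.

**Example 5.1** Consider the Gauss–Seidel version $M=D-L$, $N=U$, with $\Omega=D$. Then $P=2D-L$ and $Q=|L|+2|U|$. Suppose that $D=\delta I$, $|L|e\le\ell e$, $|U|e\le re$ and $\ell+r<\delta$. Lemma 4.1 with $u=e$ gives

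$$\theta\le\frac{\ell+2r}{2\delta-\ell}.$$

For the matrices tested in Examples 5.1, 5.2 and 5.3 of [4], the triple $(\delta,\ell,r)$ is $(10,2,2)$, $(10,3,1)$ and $(3,1,1)$, respectively. Each step therefore multiplies the maximum-norm error by at most $1/3$, $5/17$ and $3/5$, for every dimension and every $q$.

**Example 5.2** In Theorem 4.2, the hypothesis $\Omega\ge D$ cannot be replaced by $\Omega\ge tD$ for any fixed $t\in(0,1)$. Take

$$A=\begin{bmatrix}1&-t\\-t&1\end{bmatrix},\qquad M=I,\qquad N=I-A,\qquad\Omega=tI,\qquad q=-(1-t)e.$$

Here $\langle M\rangle-|N|=A$ is an $M$-matrix. For $x=(1+t,1-t)^T$ and $y=(1-t,1+t)^T$, we have $(A-\Omega)x+q=(0,-2t)^T$, and hence $G(x)=(1+t)y$. By symmetry, $G(y)=(1+t)x$. Started at $x$, the iteration alternates between $x$ and $y$.

**Example 5.3** Consider the NMAOR method with

$$A=\begin{bmatrix}1&-\frac12\\-\frac12&1\end{bmatrix},\qquad q=-e,\qquad\Omega=I,\qquad\alpha=1,\qquad\beta=-3.$$

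Then $A$ is an $H_+$-matrix and $\max\{\alpha,\beta\}\rho=\frac12<\min\{1,\alpha\}$. We have

$$\Omega+M=\begin{bmatrix}2&0\\\frac32&2\end{bmatrix},\qquad N=\begin{bmatrix}0&\frac12\\2&0\end{bmatrix}.$$

For $x=(3,0)^T$ and $y=(1,4)^T$,

$$G(x)=\left(2,\tfrac{19}2\right)^T=(\Omega+M)y,\qquad G(y)=\left(6,\tfrac92\right)^T=(\Omega+M)x.$$

So the iteration started at the nonnegative vector $x$ does not converge.

## 6 Conclusion

For an $H$-splitting of an $H_+$-matrix and a diagonal matrix $\Omega\ge D$, the method of Wu and Li is a contraction in a weighted maximum norm. This follows from one row of the iteration equation. It proves their main theorem in full and gives the rate (4.3), with the unique solvability of the LCP obtained as a consequence. The same lemma proves their general convergence condition and their NMAOR condition for $\beta\ge0$, and it supplies a valid condition for $\beta<0$.
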